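# On the Sample Complexity of Exact Ranking from Noisy Listwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many noisy comparisons over sets of at most $m$ items are needed to rank $n$ items exactly with confidence $1-\delta$. Ren, Liu and Shroff treated negligible noise and the multinomial logit model, and left general models open. We consider every monotone model whose noise depends on the relative order of the compared items, with arbitrary finite feedback. For a fixed model and large $n$, a capacity $C$ and a verification rate $D$ determine the sample complexity within a factor of two: it lies between the maximum and the sum of $n\log n/C$ and $n\log(n/\delta)/D$. For pairwise comparisons, Gu and Xu proved that the sum is exact. For listwise comparisons we obtain three further results. (i) The sum is exact under a finite-dimensional criterion, which gives the *sharp constant* for a noisy $m$-item sorter at moderate noise, for every $m$. (ii) The sum is *not* exact in general, because one comparison can locate an item while it verifies others. It fails for winner feedback with uniform errors at every noise level and every $m\ge3$, and for $m=3$ our criterion is also necessary. (iii) For unequal and unknown noise with a given margin, we find the minimax constant as $m$ grows.

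## 1 Introduction

### 1.1 Background and motivation

A shopper chooses from a shelf, a user clicks one of several results, and an annotator orders a handful of answers. Each is a noisy comparison of more than two items. A learner who chooses what to show would like to know how much these larger comparisons are worth.

Ren, Liu and Shroff [14, Section 3.3] asked this question for exact ranking. They showed that $m$-wise comparisons save a factor $\log m$ when errors are polynomially rare, and save nothing, in order, for hard instances of the multinomial logit (MNL) model. They posed the limits for more general models as an open problem.

For pairs with equal noise, the cost is understood precisely [10]. The learner must *search* for the position of each item and must *verify* each adjacent pair, and the two costs add. A listwise comparison complicates both tasks. Its outcome concerns several uncertain items jointly, so the search no longer splits into separate binary searches. It may also contribute to both tasks at once. This paper determines the best rate for each task and studies when the costs add.

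### 1.2 Models and problem statement

There are $n$ items with an unknown true ranking $\succ$. The learner adaptively chooses sets of size $k\in\{2,\dots,m\}$, called *slates*. If a slate is listed as $(a_1,\dots,a_k)$, its *pattern* is the permutation $\tau\in\mathfrak S_k$ with $a_{\tau(1)}\succ\dots\succ a_{\tau(k)}$.

A *model* specifies, for each $k$, a finite set $\mathcal Y_k$ on which $\mathfrak S_k$ acts and a law $w_k$ on $\mathcal Y_k$. A comparison returns $\tau\xi$ with $\xi\sim w_k$, and we write $\tau w_k$ for the law of this outcome. For *winner feedback*, $\mathcal Y_k=[k]$ and $w_k(j)$ is the probability that the $j$-th best item wins. For *ranking feedback*, $\mathcal Y_k=\mathfrak S_k$. Partial lists and best–worst choices fit as well.

Let $\sigma_j$ exchange $j$ and $j+1$, and put $d_{k,j}:=\mathrm{KL}(w_k\|\sigma_jw_k)$. All logarithms are natural.

*Assumptions.*

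- **M1)** Comparisons are independent.
- **M2)** Each $w_k$ has full support, $\mathcal Y_2=[2]$, and $w_2(1)>1/2$.
- **M3)** The model is *monotone*: $\mathrm{KL}(w_k\|\tau w_k)\ge d_{k,j}$ whenever $\tau$ ranks $a_{j+1}$ above $a_j$.

M3 holds for every winner model with $w_k(1)\ge\dots\ge w_k(k)$ and for the Mallows model (Proposition 9).

**Problem (Exact ranking).** An algorithm is *$\delta$-correct* if, for every true ranking, it outputs that ranking with probability at least $1-\delta$. Find $T(n,\delta)$, the least worst-case expected number of comparisons of a $\delta$-correct algorithm.

The model is fixed and known, $n\to\infty$, and $\delta=\delta_n\to0$ at any rate. Hidden constants may depend on the model. Theorem 11 allows every slate its own unknown law.

For a law $\mu$ on patterns, let $I(\mu)$ be the mutual information between $\tau\sim\mu$ and the outcome. By concavity and symmetry, the uniform law maximizes it. The maximum is $C_k:=\mathrm{KL}(w_k\|\bar w_k)$, where $\bar w$ denotes the average of $\tau w$ over all $\tau$. Define

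$$C:=\max_k C_k,\qquad D:=\max_k\sum_{j<k}d_{k,j},\qquad \Lambda:=\log\frac n\delta,\qquad A:=\frac{n\log n}{C},\qquad B:=\frac{n\Lambda}{D}.$$

For winner feedback, $C_k=\log k-H(w_k)$ and $d_{k,j}=(w_k(j)-w_k(j+1))\log\frac{w_k(j)}{w_k(j+1)}$.

The next definition describes a comparison that does some of each task.

**Definition (Mixed slates).** A *mixed slate* is a partition of a $k$-slate into ordered lists, called *runs*, together with a law $\mu$ on patterns. Throughout the support of $\mu$, each run occupies consecutive positions in its listed order, and the runs of length at least two keep one fixed relative order. Let $D(\mu)$ be the expected sum of $d_{k,j}$ over those $j$ for which positions $j$ and $j+1$ belong to the same run. Put

$$\Gamma:=\max_{\text{mixed slates}}\Big(\frac{I(\mu)}{C}+\frac{D(\mu)}{D}\Big)\in[1,2].$$

A mixed slate is *straddling* if it consists of one run of length $k-1\ge2$ and one further item, which lies above or below the run.

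### 1.3 Main results

First, every model satisfies

$$(1-o(1))\max\Big\{A,\ B,\ \frac{A+B}{\Gamma}\Big\}\ \le\ T(n,\delta)\ \le\ (1+o(1))(A+B).$$

The ratio of the bounds is at most $2+o(1)$, whatever $m$ and the noise are. They coincide if $\Gamma=1$ or $\log(1/\delta)\gg\log n$.

Second, if some straddling slate has $I(\mu)/C+D(\mu)/D>1$, then $T(n,\delta)\le A+B-\Omega(n\log n)$ whenever $\delta\ge1/\mathrm{poly}(n)$. For $m=3$, the costs therefore add if and only if $\Gamma=1$. Both cases occur in natural models, and changing only the noise level can move a model from one case to the other.

Third, under unequal noise with a margin, large slates make the search cost vanish but leave the verification cost at its pairwise value.

When $\Gamma>1$ and $\delta\ge1/\mathrm{poly}(n)$, we bound the leading constant but do not determine it.

## 2 Related works

Feige et al. [9] proved the order $n\log(n/\delta)$ for pairs with constant noise. Ren et al. [14] allowed unequal and unknown noise, and Lou et al. [11] improved their bound for many instances without strong stochastic transitivity. Wang et al. [16] asked for the leading constant under equal noise. Gu and Xu [10] showed that it is $1/C+1/D$ when $\delta$ tends to zero slowly. Theirs is the closest work, and $m=2$ in our bounds recovers their constant. We borrow their use of a sparse set of pivots, and of an observer who is told which compared items have nearby ranks. The separation of search from verification goes back to Chernoff [7] and Burnashev [5].

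For listwise comparisons, Chen et al. [6] studied top-$k$ selection and Saha and Gopalan [15] studied approximate ranking, both under the MNL model. Beigel and Gill [3] studied noiseless sorting with an $m$-item sorter. We know of no earlier sharp constant for exact ranking from noisy comparisons of three or more items.

Our search needs slates whose order is nearly uniform under the posterior. For linear extensions of posets, such sets are studied by Aires and Kahn [2] and Aires [1], building on a selection theorem of Komlós [8]. We combine a pigeonhole argument in that spirit with the pinning method of Montanari [12] and Raghavendra and Tan [13]. The minimum of the capacity over a convex set of laws is familiar from arbitrarily varying channels [4].

## 3 Lower bound analysis

**Theorem 1 (Lower bound).** $T(n,\delta)\ge(1-o(1))\max\{A,B,(A+B)/\Gamma\}$.

**Remark.** (i) Assumption M3 is not needed here. (ii) A pair is either one run or two single items, so $\Gamma=1$ when $m=2$.

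*Proof sketch.* A $\delta$-correct algorithm must gain about $n\log n$ nats of information. It must also collect divergence about $\Lambda$ against a typical adjacent transposition. To account for both in one comparison, we show that an algorithm rarely puts two adjacent items in a slate before it has linked them to many items of nearby rank. The ranks of all such well-linked items can be disclosed at a total cost of $o(n\log n)$ nats. After this disclosure, every comparison is a mixed slate.

Full proofs of all results are in the supplementary material.

## 4 Algorithms and upper bounds

We use the following result of [9]; see also [14, Section 4]. Suppose every pairwise comparison is correct with probability at least a known constant above $1/2$. Then an item can be inserted into a sorted list of length $g$, with error probability $\beta$, using $O(\log(g/\beta))$ comparisons. With $\beta=\delta/n$ we call this an *exact insertion*, or an *exact comparison* if $g=1$. Each such operation costs $O(\Lambda)$. Section A.2 explains why we may treat these operations as error-free and allow total error $O(\delta)$.

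Our algorithms compute posterior probabilities, and we make no claim about their running time.

### 4.1 Searching at capacity

This subsection allows unequal noise. Fix a size $k$ and a compact convex set $\mathcal W$ of laws on $\mathcal Y_k$. Each $k$-slate has its own unknown law in $\mathcal W$, pairs are correct with probability at least a known constant above $1/2$, and $C:=\min_{w\in\mathcal W}\mathrm{KL}(w\|\bar w)>0$. For a model of Section 1.2, take $\mathcal W=\{w_k\}$ with $C_k$ maximal.

Sorted *pivots* divide the ranking into *gaps*, numbered from the top. The basic task is to assign $N$ items to at most $K$ gaps. Let $Z_i$ be the gap of item $i$. We first describe a procedure for a known prior on instances. All probabilities and informations in it are conditional on the observations so far. The *type* of $i$ is the vector of the $1/Q,2/Q,\dots,1$ quantiles of $Z_i$.

> **Subroutine 1: Classify.** While more than $\epsilon N$ items are unassigned:
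>
> 1. If an unassigned item has $\mathbb P(Z_i=z)\ge\alpha$, test this claim by majority votes against the ends of gap $z$. Assign $i$ to $z$ if the test passes. Start the next iteration.
> 2. Otherwise let $G$ be a largest set of unassigned items of one type. Starting from $J=\emptyset$, repeatedly add an item $i\in G\setminus J$ with $I(Z_i;Z_J)\le\kappa$, until $|J|=k$ or no such item exists.
> 3. If $|J|=k$, compare the slate $J$ once. Otherwise estimate $Z_J$ by pairwise majority votes.

A slate in Line 3 has a nearly uniform order, so it yields almost $C$ nats. When there is no such slate, learning $Z_J$ gives information about all of $G$, and this can happen only rarely. The minimax theorem then removes the prior.

**Lemma 2 (Performance of Classify).** Let $\epsilon\le1/100$ and $\lambda:=(1+20\epsilon)\log K/C$. For every sufficiently large $K$, there are an $N$ and a randomized procedure such that, on every instance,

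$$\mathbb E[\text{comparisons}]+4\lambda\,\mathbb E[\text{wrong assignments}]\le\lambda N.$$

The subroutine **Search** moves batches of items through a tree of pivots with this procedure, backtracking as in [9].

**Lemma 3 (Performance of Search).** Given $s\le n/\log^2n$ sorted pivots and $n'\le n$ other items, Search assigns the items to gaps. In expectation it uses at most $n'\log(s+1)/C+o(n\log n)$ comparisons and makes $o(n)$ wrong assignments.

### 4.2 Verification

We return to the models of Section 1.2.

**Lemma 4 (Merging).** Suppose $p$ lists are each sorted, and their concatenation becomes sorted after deleting $u$ items. Then $O(p+u)$ exact operations rank all their items.

The subroutine **Verify** cuts a nearly sorted list into blocks of bounded length. It confirms each block by sliding a slate along it, and then merges the blocks.

**Lemma 5 (Performance of Verify).** Take $\lfloor n/\log^2n\rfloor$ uniformly random pivots in sorted order. Suppose $n'$ other items have been assigned to gaps, $u$ of them wrongly, where $n'$ and $u$ may be random.

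(a) With $o(n\log n)$ comparisons, one can order the items assigned to each gap so that the whole list becomes sorted after deleting, in expectation, $O(\mathbb Eu)+o(n)$ non-pivot items.

(b) The items and pivots can be ranked with error probability $O(\delta)$, using at most $\mathbb E[n']\Lambda/D+O(\Lambda\,\mathbb Eu)+o(n\Lambda)$ comparisons in expectation.

Sorting the pivots by exact insertions costs $o(n\Lambda)$. Lemmas 3 and 5 therefore give the following.

**Theorem 6 (Upper bound).** $T(n,\delta)\le(1+o(1))(A+B)$.

### 4.3 Searching and verifying with the same comparisons

Suppose $a\succ b$ are believed to be adjacent, and $x$ has not been located. The winner of $\{a,b,x\}$ indicates whether $x$ lies above the pair. If $x$ is later found to lie below, the same outcome becomes evidence about $a$ versus $b$. The next algorithm exploits this.

> **Algorithm 2: Overlap.**
>
> 1. Hold back a small constant fraction of the items. Nearly sort the others and cut the list into blocks.
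> 2. Locate each held-back item with straddling slates whose runs come from the blocks.
> 3. Set aside the blocks that have been used often enough, keeping one item of each. Rank everything else by Verify.
> 4. Confirm the blocks that were set aside from the outcomes already recorded in Line 2.

**Theorem 7 (The costs need not add).** Suppose some straddling slate has $I(\mu)/C+D(\mu)/D>1$. For every $r>0$ there is $c>0$ such that, if $\delta\ge n^{-r}$, then $T(n,\delta)\le A+B-c\,n\log n$ for all large $n$.

When $m=3$, every mixed slate is a single run, consists of single items, or is straddling. The first two kinds have $I(\mu)/C+D(\mu)/D\le1$. Theorems 1, 6 and 7 thus give a characterization.

**Corollary 8.** Let $m=3$ and $\delta\ge1/\mathrm{poly}(n)$. Then $T(n,\delta)=(1+o(1))(A+B)$ if and only if $\Gamma=1$.

## 5 Model-specific and numerical results

Fix $\rho\in(0,1)$. The *noisy sorter* returns the true order of the slate with probability $\rho$, and otherwise a uniformly random order. The *noisy maximum* returns the best item with probability $\rho$, and otherwise a uniformly random item. The *Mallows model* has $w_k(\xi)\propto e^{-\theta\,\mathrm{inv}(\xi)}$ on $\mathfrak S_k$, where $\theta>0$ and $\mathrm{inv}$ counts inversions. Write

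$$\chi:=\frac{\rho}{1-\rho},\qquad f(y):=\frac{(1+y)\log(1+y)}{y}.$$

**Proposition 9.** M3 holds for the noisy sorter, for the Mallows model, and for all winner models with $w_k(1)\ge\dots\ge w_k(k)>0$.

**Theorem 10 (Specific models).**

(i) For the noisy sorter with $\rho\ge4/5$ and any $m\ge2$,

$$T(n,\delta)=(1+o(1))\left(\frac{n\log n}{\rho\,[f(m!\chi)-f(\chi)]}+\frac{n\log(n/\delta)}{(m-1)\rho\log(1+m!\chi)}\right).$$

For each $m\ge3$ and all sufficiently small $\rho$, Theorem 7 applies, so this formula fails.

(ii) For the noisy maximum, $C=\rho[f(m\chi)-f(\chi)]$ and $D=\rho\log(1+m\chi)$. Theorem 7 applies for all $m\ge3$ and all $\rho$. Also $\Gamma\le1+(\log2)/C$.

(iii) For the Mallows model, $D=(m-1)\theta\tanh(\theta/2)$. If $\theta$ is large enough that $H(w_k)\le\log(3/2)$ for all $k\le m$, then $T(n,\delta)=(1+o(1))(A+B)$.

**Remark.** In (ii), both $C$ and $D$ equal $\rho\log m+O(1)$. The complexity is therefore $\rho^{-1}n\log_m(n^2/\delta)$ up to a factor $1+O(1/\log m)$. The saving of $\log m$ that [14] obtained for negligible noise persists at constant noise.

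Now let each slate $S$ have its own unknown winning probabilities $p_{i,S}$, as in [14]. Let $T_\rho(n,\delta)$ be the minimax complexity when we know only that the best item $i$ of every slate satisfies $p_{i,S}\ge p_{j,S}+\rho$ for all other $j\in S$.

**Theorem 11 (Unequal noise).** With $D_2:=\rho\log\frac{1+\rho}{1-\rho}$,

$$(1-o(1))\frac{n\Lambda}{D_2}\ \le\ T_\rho(n,\delta)\ \le\ (1+o(1))\left(\frac{n\Lambda}{D_2}+\frac{n\log n}{\rho[f(m\chi)-f(\chi)]}\right).$$

**Remark.** The bounds meet as $m\to\infty$. At $m=2$ the upper bound is tight by Theorem 1. When $\delta=n^{-o(1)}$, the largest possible gain from listwise comparisons thus tends to a factor of $5$ as $\rho\to0$.

The table evaluates $1/C+1/D$ at $\rho=0.8$. This is the coefficient of $n\log n$ in $A+B$ when $\delta=n^{-o(1)}$.

| $m$ | 2 | 3 | 4 | 5 | Relation to the optimum |
|---|---|---|---|---|---|
| Noisy sorter | 3.286 | 1.126 | 0.570 | 0.350 | equal |
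| Noisy maximum | 3.286 | 2.117 | 1.693 | 1.465 | strictly larger for $m\ge3$ |

## 6 Conclusion

We determined the sample complexity of exact listwise ranking within a factor of two for all monotone order-based models, and found its leading constant when $\Gamma=1$. The additive formula for pairs can fail as soon as three items may be compared. It remains open to find the constant when the formula fails, and to treat slates whose size grows polynomially with $n$.

# Supplementary material

## A Proofs

### A.1 Proof of Theorem 1

Let the true ranking $\pi$ be uniform. Let a $\delta$-correct algorithm compare $S_1,\dots,S_M$, where $\mathbb EM<\infty$. Its random seed is part of every history.

Put $g=\lceil\log n\rceil$ and divide the ranks into intervals, called *cells*, of sizes between $g^2$ and $2g^2$. Let $G_t$ be the graph that joins two items if they share a cell and occur together in one of $S_1,\dots,S_t$. An item is *anchored* at time $t$ if its component in $G_t$ has at least $g$ items.

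**Step 1** is to introduce an observer, who sees everything the algorithm sees. After $S_t$ is chosen and before its outcome, the observer is also told (a) which pairs in $S_t$ share a cell, and then (b) the ranks of the newly anchored items.

Message (a) has only one possible value that merges no components, and mergers occur at most $n$ times. If a merger has conditional probability $p$, the message has conditional entropy at most

$$h(p)+pm^2\le p(\log\log n+m^2)+2/\log n,$$

where $h$ is binary entropy. These entropies sum in expectation to $O(n\log\log n)+o(\mathbb EM)$.

In message (b), the position of an item within its cell takes at most $\log(2g^2)$ nats. The cell must be named only when a component reaches size $g$ without containing a previously anchored item. That happens at most $n/g$ times. These messages therefore have total entropy $O(n\log\log n)$.

Let $\mu_t$ be the observer's conditional law of the pattern of $S_t$ after both messages. Take as runs the maximal sequences of anchored items of $S_t$ with consecutive ranks, and let every other item be its own run. Then $\mu_t$ is a mixed slate, and the outcome gives $I(\mu_t)$ nats about $\pi$. Fano's inequality and the chain rule yield

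$$(1-o(1))\,n\log n\le\mathbb E\sum_{t\le M}I(\mu_t)+o(\mathbb EM).\tag{1}$$

**Step 2** is to show that unanchored items are rarely adjacent. Fix the algorithm's own history through the choice of $S_t$, and fix $a,b\in S_t$. Condition on the cell of every item, which determines $G_t$. Suppose that $a,b$ share a cell and that their component $X$ has fewer than $g$ items.

Condition further on the order within $X$, on the order of the other items of that cell, and on the orders in all other cells. No slate so far contains both an item of $X$ and an item of that cell outside $X$. All interleavings of $X$ with the rest of the cell thus have the same likelihood, and the positions of $X$ form a uniformly random subset of the cell. Hence $a$ and $b$ are adjacent with probability at most $|X|/g^2\le1/g$.

Given the algorithm's history, $S_t$ therefore contains an unanchored adjacent pair from one cell with probability at most $m^2/g$.

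**Step 3** is to bound the verification needed. Call a rank $i$ *inner* if $i$ and $i+1$ share a cell. There are $n_1=(1-o(1))n$ inner ranks. Let $\pi^i$ be $\pi$ with ranks $i,i+1$ exchanged, and let $P_\pi$ be the law of the algorithm's transcript. Data processing gives

$$\mathrm{KL}(P_\pi\|P_{\pi^i})\ge(1-\delta)\log\frac1{P_{\pi^i}(\text{output }\pi)}-\log2.\tag{2}$$

Averaged over $\pi$ and inner $i$, the probability in (2) equals the average of $P_\pi(\text{output }\pi^i)$. This is at most $\delta/n_1$, because these are disjoint error events. By Jensen's inequality,

$$\mathbb E_\pi\sum_{i\text{ inner}}\mathrm{KL}(P_\pi\|P_{\pi^i})\ge(1-o(1))\,n\Lambda.$$

By the chain rule, a slate of size $k$ contributes $d_{k,j}$ to the left side whenever its positions $j,j+1$ hold adjacent items of one cell, and contributes nothing else. Such items are both anchored or both unanchored. Anchored pairs contribute at most $D(\mu_t)$ in conditional expectation. By Step 2, unanchored pairs contribute at most $Dm^2\,\mathbb EM/g$ in total. Hence

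$$(1-o(1))\,n\Lambda\le\mathbb E\sum_{t\le M}D(\mu_t)+o(\mathbb EM).\tag{3}$$

**Step 4** is to combine the bounds. Since $I(\mu_t)\le C$ and $D(\mu_t)\le D$, (1) and (3) give the lower bounds $A$ and $B$. Dividing (1) by $C$, dividing (3) by $D$, and adding gives $(1-o(1))(A+B)\le(\Gamma+o(1))\mathbb EM$. ∎

### A.2 Error-free exact operations

Each of our algorithms, run with error-free exact operations, makes $O(n)$ such operations and has cost $O(n\Lambda)$ in expectation. Couple it with the real algorithm. The two runs differ with probability $O(\delta)$.

If the real run reaches $n\Lambda/\sqrt\delta$ comparisons, or a history impossible in the ideal run, abandon it and sort by exact insertions. This has probability $O(\sqrt\delta)$ by Markov's inequality. The expected cost exceeds the ideal cost by $O(\sqrt\delta\,n\Lambda)=o(n\Lambda)$, and the error probability is $O(\delta)$. Dividing $\delta$ by a constant changes $A+B$ by a factor $1+o(1)$.

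### A.3 Proof of Lemma 2

Mutual information is uniformly continuous on fixed finite alphabets. Choose $\gamma>0$ so that changing the joint law of a weak order on $[k]$ and an outcome by at most $\gamma$ in total variation changes their mutual information by at most $\epsilon C$. Choose $\alpha,\kappa,Q$ with

$$k^2\alpha+2k^2/Q+\sqrt{k\kappa}\le\gamma.$$

These do not depend on $K$ or $N$. Give the tests in Line 1 error probability at most $\epsilon\alpha/2$. Make the estimate $\hat Z_J$ in Line 3 accurate enough that Fano's inequality gives $H(Z_J\mid\hat Z_J)\le\kappa/2$. Its cost does not depend on $N$.

Fix a finitely supported prior on instances. An instance includes the ranking and all the comparison laws.

**Step 1** is to show that each slate in Line 3 gives at least $(1-\epsilon)C$ nats about $Z=(Z_1,\dots,Z_N)$. Let $\omega$ be the weak order of $(Z_i)_{i\in J}$.

By the chain rule, the divergence of $Z_J$ from the product of its marginals is at most $k\kappa$. By Pinsker's inequality, making the coordinates independent changes the law of $\omega$ by at most $\sqrt{k\kappa}$.

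Variables of one type have distribution functions within $1/Q$ of each other. Given the other coordinates, $\omega$ is determined by which of at most $2k-1$ intervals contains the remaining coordinate. Replacing the marginals one at a time by the first marginal thus changes the law of $\omega$ by at most $2k^2/Q$.

The coordinates are now i.i.d. with atoms below $\alpha$. They have a tie with probability at most $k^2\alpha$, and their order is uniform otherwise. So the actual law of $\omega$ is within $\gamma$ of the uniform law on strict orders.

If $\omega$ is a strict order $\tau$, it is the true pattern. By convexity, the outcome then has conditional law $\tau v_\tau$ for some $v_\tau\in\mathcal W$. If $\tau$ has probability zero, choose $v_\tau\in\mathcal W$ arbitrarily. Let $v$ and $\nu$ be the averages of $v_\tau$ and $\tau v_\tau$, so that $\bar\nu=\bar v$. With a uniform input, the mutual information would be

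$$\frac1{k!}\sum_\tau\mathrm{KL}(v_\tau\|\tau^{-1}\nu)\ge\mathrm{KL}(v\|\bar v)\ge C,$$

by joint convexity. The claim follows from the choice of $\gamma$, since $\omega$ is a function of $Z$.

**Step 2** is to count the operations. The posterior entropy of $Z$ is a nonnegative supermartingale that starts at no more than $N\log K$. By Step 1, the expected number of slates in Line 3 is at most $N\log K/((1-\epsilon)C)$.

Each test in Line 1 passes with probability at least $\alpha/2$, and at most $N$ tests pass. So there are at most $2N/\alpha$ tests and $\epsilon N$ false passes in expectation. For large $K$, the tests cost at most $\epsilon N\log K/C$.

There are at most $K^Q$ types, so $|G|\ge\epsilon N/K^Q$, which exceeds $2k$ for large $N$. When $Z_J$ is estimated, every $i\in G\setminus J$ satisfies

$$I(Z_i;\hat Z_J)\ge I(Z_i;Z_J)-H(Z_J\mid\hat Z_J)\ge\kappa/2.$$

The supermartingale $\sum_iH(Z_i)\le N\log K$ then decreases in expectation by at least $\kappa\epsilon N/(4K^Q)$. The expected number of estimates is thus bounded independently of $N$. For large $N$, they cost at most $\epsilon N\log K/C$.

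**Step 3** is to remove the prior. The expected cost is at most $M_0:=(1+4\epsilon)N\log K/C$. Stop after $\lceil M_0/\epsilon\rceil$ comparisons if the procedure has not ended, and assign all remaining items arbitrarily. The stopping rule of the loop, the false passes, and this truncation each cause at most $\epsilon N$ expected errors. The loss in the lemma is then at most $M_0+12\epsilon\lambda N\le\lambda N$.

There are finitely many decision trees of this depth, and for every finitely supported prior one of them has loss at most $\lambda N$. By the minimax theorem, some mixture of these trees has loss at most $\lambda N$ on every instance. ∎

### A.4 Proof of Lemma 3

Fix $\epsilon$ and take $K,N,\lambda$ from Lemma 2. Build a search tree whose leaves are the $s+1$ gaps. It has at most $s$ internal nodes, at most $K-2$ children per node, and depth $h\le1+\log(s+1)/\log(K-2)$. Below each leaf attach a path of $\ell=\lceil3\log\log n\rceil$ edges, whose end is absorbing. All items start at the root and move as follows.

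- When $N$ items wait at an internal node, classify them using the pivots that separate its children and the ends of its interval. Move each item to the indicated child, or to the parent if it is reported to be outside the interval.
- At a leaf or a non-absorbing path node, test whether the item lies in that gap, with error probability at most $1/4$. Move it down if the test passes and up otherwise. For large $K$ the test costs at most $\lambda/2$.

Let $\Phi$ be the sum of the distances from the items to their correct absorbing nodes. Initially $\Phi\le n'(h+\ell)$. A batch with $e$ errors lowers $\Phi$ by at least $N-2e$, and Lemma 2 gives $\mathbb Ee\le N/4$. For both kinds of step, the expected decrease of $\Phi$ is at least half the number of items moved, and at least the expected cost divided by $\lambda$. The expected total cost is therefore at most $\lambda n'(h+\ell)$, and the expected number of moves is at most $2n'(h+\ell)$.

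On the path below a wrong leaf, $3^{\text{depth}}$ is a supermartingale. Each entry to that leaf from its parent thus leads to absorption, before a return to the parent, with probability at most $3^{-\ell}$. So $o(n)$ items are wrongly absorbed in expectation. When no move is possible, at most $sN=o(n)$ items are waiting, and we assign them arbitrarily.

Taking $K$ large and letting $\epsilon\to0$ sufficiently slowly proves the lemma. ∎

### A.5 Proofs of Lemmas 4 and 5

*Lemma 4.* Maintain a sorted list and process the given lists in order. Compare the last kept item with the first item of the next list. If they are inverted, remove both and repeat. Otherwise, or if either list is empty, append what remains.

The removed pairs are disjoint, and each contains one of the $u$ deleted items. Hence there are at most $p+u$ comparisons and $2u$ removed items. Put these items back by exact insertions. ∎

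*Lemma 5(a).* Call the items assigned to one gap a *group*. Sort each group of size at most $\log^4n$ by pairwise insertions, with error probability $1/\log n$ per group. This costs $O(n\log\log n)$.

With probability $1-o(1)$, every true gap contains at most $\frac12\log^4n$ items. At least half of each larger group is then wrongly assigned. It suffices to delete the wrongly assigned items, the large groups, and the groups whose sorting failed.

*Lemma 5(b).* Apply (a). Fix a small $\epsilon$, let $L=\lceil1/\epsilon\rceil$, and let $k$ attain $D$. Cut the list into blocks of length $L$, and sort a final shorter block by exact insertions. For each full block, repeat the following round until it accepts.

1. Guess the order of the block with error probability $\epsilon$, at a cost independent of $n$.
2. Exactly compare the first $k$ and the last $k$ consecutive pairs of the guess.
3. Compare every window of $k$ consecutive items $\lceil(1+\epsilon)\Lambda/D\rceil$ times.
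4. Accept if the guess agrees with Line 2, and the outcomes of Line 3 give it log-likelihood ratio at least $\Lambda$ against every other order that agrees with Line 2.

The likelihood ratio of a wrong guess to the truth has mean one. A round therefore accepts a wrong guess with probability at most $e^{-\Lambda}=\delta/n$.

Suppose the guess is right. Every competing order reverses some consecutive pair away from the ends. For each $j<k$, this pair occupies positions $j,j+1$ of one window. By M3, the log-likelihood ratio has mean at least $(1+\epsilon)\Lambda$. Its variance is $O(L\Lambda)$ and there are fewer than $L!$ competitors, so the round accepts with probability $1-o(1)$.

The expected number of rounds is thus $1+O(\epsilon)$. A block costs $(1+O(\epsilon))L\Lambda/D$ and is wrong with probability $O(\delta/n)$. Merging the blocks by Lemma 4 costs $O(\Lambda(\epsilon n+\mathbb Eu))+o(n\Lambda)$. Let $\epsilon\to0$ sufficiently slowly. ∎

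### A.6 Proof of Theorem 7

Let the straddling slate have size $k$, with the single item above the run with probability $q$. Let $W_1$ and $W_0$ be the outcome laws when that item is above and below. Write

$$I_q=I(\mu),\qquad D_q=D(\mu)=q\sum_{j=2}^{k-1}d_{k,j}+(1-q)\sum_{j=1}^{k-2}d_{k,j}.$$

The hypothesis implies $0<q<1$, $W_1\ne W_0$, $D_q>0$, and

$$c_0:=\frac1C-\frac{1-D_q/D}{I_q}>0.$$

We choose constants in this order: $\epsilon$ small and $L=\lceil1/\epsilon\rceil$; then $\alpha\le\epsilon$ small; then $r_0\ge r$ large; then $\eta$ small. Constants in $O(\cdot)$ depend only on the model and the slate. Steps 1–6 treat $n^{-2r_0}\le\delta\le n^{-r_0}$, and Step 7 deduces the theorem. Relabel the items at random, so that the ranking is induced by i.i.d. uniform values.

**Step 1** is to form the blocks. Designate $s=\lfloor n/\log^2n\rfloor$ pivots and $\lfloor\eta n\rfloor$ *late* items. The others are *early*. Sort the pivots, and apply Lemmas 3 and 5(a) to the early items. This costs at most $(1-\eta)A+o(n\log n)$.

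Cut each group into blocks of length $L$, leaving fewer than $L$ items over. A block is *good* if its items lie in the assigned gap and are consecutive, in their listed order, in the true ranking of all $n$ items. Otherwise it is *bad*.

Blocks that contain no item deleted in Lemma 5(a) span disjoint intervals. Such a block is bad only if its interval contains a deleted or late item. For large $n$, the expected number of bad blocks is therefore at most $2\eta n$.

**Step 2** is to locate the late items. The *risk* of a block is the posterior probability that it is bad. Blocks are managed by these rules.

- A block is *available* if it has not been opened and its risk has never exceeded $\alpha^2$. Each gap has at most one open block.
- An open block is closed as *dropped* if its risk exceeds $\alpha$.
- An open block is closed as *completed* once each of its $L-k+2$ windows of $k-1$ consecutive items has been used $R:=\lceil(1+\epsilon)\Lambda/D_q\rceil$ times.
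- A gap with no open or available block is *exhausted*. It remains so afterwards.

Process the late items one at a time. For the current item $x$, with true gap $Z$, repeatedly apply the first applicable rule below. Probabilities are posterior probabilities.

1. If $\mathbb P(Z=z)\ge\alpha$ for some $z$, test this claim by pairwise comparisons with error probability $1/\log n$. If the test passes, assign $x$ to $z$ and stop.
2. If a gap $z$ is not exhausted and $|\mathbb P(Z<z)-q|\le2\alpha$, open an available block there if none is open. Compare $x$ together with a window of the open block that has been used fewer than $R$ times.
3. Otherwise give up and assign $x$ arbitrarily.

As in Section A.3, Rule 1 is applied at most $2/\alpha$ times per item in expectation. It costs $o(n\log n)$ in total and makes $o(n)$ wrong assignments.

In Rule 2, with probability at least $1-2\alpha$, the block is good and $Z\ne z$. The joint law of $\mathbf 1\{Z<z\}$ and the outcome is thus within $4\alpha$ of that of the ideal straddling slate. For small $\alpha$, the outcome gives at least $(1-\epsilon)I_q$ nats about $Z$. Since $H(Z)\le\log n$, the total number $M$ of comparisons under Rule 2 satisfies

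$$\mathbb EM\le\frac{\eta n\log n}{(1-\epsilon)I_q}.\tag{4}$$

**Step 3** is to show that giving up is rare. Let $U$ be the number of opened blocks and $V$ the number of completed blocks. Risks are martingales. By the maximal inequality, an opened block is dropped with probability at most $\alpha$. It is bad with probability at most $\alpha^2$. At most $s+1$ blocks remain open, so

$$\mathbb EV\ge(1-\alpha)\mathbb EU-o(n),\qquad (L-k+2)RV\le M\le LRU.\tag{5}$$

By (4) and (5), $L\,\mathbb EU=O(\eta n)$. The maximal inequality also shows that, in expectation, at most $2\eta n/\alpha^2$ blocks ever have risk above $\alpha^2$.

Let $E$ be the final set of exhausted gaps. An early item assigned to a gap of $E$ is left over, lies in an opened block, or lies in a block whose risk exceeded $\alpha^2$. Only $o(n)$ early items are wrongly assigned. The expected fraction of early items that truly lie in $E$ is therefore $O(L\eta/\alpha^2)$.

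Given the pivot values, the gaps of all other items are i.i.d. The empirical laws of the early and late items over the gaps have expected total variation distance $O(\sqrt{s/(\eta n)})=o(1)$. Hence the expected number of late items in $E$ is $O(L\eta^2n/\alpha^2)$.

When Rule 3 applies, all atoms of $Z$ are below $\alpha$. The gaps with $|\mathbb P(Z<z)-q|\le2\alpha$ then have total mass at least $\alpha$, and they are all exhausted. So, unconditionally,

$$\alpha\,\mathbb P(\text{give up on }x)\le\mathbb P(Z\in E).$$

The expected number of wrong assignments, over all items, is consequently $O(L\eta^2n/\alpha^3)$.

**Step 4** is to finish the ranking. From each completed block $b_1,\dots,b_L$, set aside $b_2,\dots,b_L$. Rank all remaining items by Lemma 5(b), at expected cost at most

$$B-\frac{(L-1)\Lambda}{D}\,\mathbb EV+O(L\eta^2n\Lambda/\alpha^3)+o(n\log n).\tag{6}$$

This gives the order of $b_1$ relative to every late item.

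For each completed block, exactly compare its first $k$ and last $k$ consecutive pairs. Consider the orders of the block and the late items that agree with the ranking just found. Let $H_0$ be the one in which $b_2,\dots,b_L$ immediately follow $b_1$ in their listed order. A *competitor* is any such order that agrees with the exact comparisons and does not keep the block in its listed order. There are at most $n^L$ competitors.

The block *passes* if the exact comparisons agree with $H_0$, and its outcomes from Rule 2 give $H_0$ log-likelihood ratio at least $\Lambda$ against every competitor. If it passes, exactly compare $b_L$ with the current successor of $b_1$. If $b_L$ is higher, or there is no successor, insert the whole block after $b_1$. This costs $O(\Lambda)$. In every other case, insert the items individually at cost $O(L\Lambda)$.

For correctness, fix the true ranking and the result of Step 1, and define $H_0$ from the true ranking. The likelihood ratio of $H_0$ to the truth, over the comparisons using a given block, is a martingale of mean one. It reaches $e^\Lambda$ with probability at most $\delta/n$. If the ranking from Lemma 5(b) is right, a wrongly ordered block can pass only on this event. The total error probability is $O(\delta)$.

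**Step 5** is to show that, with probability $1-o(1)$, every good completed block passes. Fix one of its windows, and let $\hat q$ be the fraction of its $R$ uses in which the late item was above the block. Choose an outcome $y$ with $W_1(y)\ne W_0(y)$. We apply Azuma's inequality to the frequency of $y$ in two filtrations.

- Given only the past observations, each use produces $y$ with probability within $4\alpha$ of $qW_1(y)+(1-q)W_0(y)$.
- Given also the true ranking, the conditional probabilities for a good block average to $\hat qW_1(y)+(1-\hat q)W_0(y)$.

Outside an event of probability $4e^{-\alpha^2R/2}$, the frequency is within $5\alpha$ of the first value and within $\alpha$ of the second. Then $|\hat q-q|=O(\alpha)$. For large $r_0$, with probability $1-o(1)$ this holds for all windows of all good completed blocks.

Now condition on the true ranking and fix a competitor for a good block, so that $H_0$ is true. The competitor reverses a consecutive pair away from the ends. For each $j\le k-2$, this pair occupies positions $j,j+1$ of one window. By M3, a use of that window has divergence at least $d_{k,j+1}$ if the late item is above, and at least $d_{k,j}$ if it is below. All other uses have nonnegative divergence. When the bounds on $\hat q$ hold, the conditional means of the log-likelihood increments therefore sum to at least

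$$R(D_q-O(\alpha))\ge(1+\epsilon/2)\Lambda.$$

There are at most $LR$ increments, and they are bounded by M2. By Azuma's inequality, their sum falls $\epsilon\Lambda/2$ below the sum of their conditional means with probability $\exp(-\Omega(\epsilon^2\Lambda/L))$. This is at most $n^{-L-2}$ for large $r_0$. A union bound over blocks and competitors proves the claim.

**Step 6** is to add up the costs. By Step 5, testing and reinserting the blocks costs

$$O(\Lambda\,\mathbb EV)+O(\alpha^2L\Lambda\,\mathbb EU)+o(n\log n).$$

Subtract this from the saving in (6) and use (5). Up to $o(n\log n)$, the net saving is at least

$$(1-O(\epsilon))\frac{L\Lambda}{D}\,\mathbb EU\ge(1-O(\epsilon))\frac{D_q}{D}\,\mathbb EM.$$

The total expected cost is thus at most

$$(1-\eta)A+B+\Big(1-\frac{D_q}D+O(\epsilon)\Big)\mathbb EM+O(L\eta^2n\Lambda/\alpha^3)+o(n\log n).$$

By (4), this is at most

$$A+B-\eta n\log n\,\big(c_0-O(\epsilon)-O(r_0L\eta/\alpha^3)-o(1)\big).$$

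With our order of choices, there is $c_1\in(0,1/C)$ such that, for all large $n$,

$$T(n,\delta)\le A+B-c_1n\log n\qquad\text{whenever }n^{-2r_0}\le\delta\le n^{-r_0}.\tag{7}$$

**Step 7** is to treat $\delta\ge n^{-r}$. Define $g$ by $\log g=\Lambda/(1+\frac32r_0)$. Then $\log g/\log n$ stays bounded away from $0$ and $1$. Sort $\lfloor n/g\rfloor$ random pivots and apply Lemma 3, at cost $n\log(n/g)/C+o(n\log n)$.

Rank each group of size $n'\in[g/\log n,\ g\log^2n]$ with error probability $\delta'=\delta n'/n$. Here $\log(n'/\delta')=\Lambda$ and $\log(1/\delta')/\log n'\to\frac32r_0$, so (7) applies.

The smaller groups contain $o(n)$ items in total. So do the larger groups in expectation, by the argument of Lemma 5(a). Sort these by exact insertions, and merge all groups and pivots by Lemma 4. The error probability is $O(\delta)$, and the expected cost is at most

$$\frac{n\log(n/g)}C+\Big(\frac1C-c_1\Big)n\log g+B+o(n\log n)=A+B-c_1n\log g+o(n\log n).\qquad∎$$

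### A.7 Proof of Proposition 9

For the noisy sorter, all patterns other than the identity have the same divergence.

For a winner model, write $w=w_k$ and let $\phi=\tau^{-1}$ give the true positions. Summation by parts yields

$$\mathrm{KL}(w\|\tau w)=\sum_{l<k}\big(w(l)-w(l+1)\big)\sum_{i\le l}\log\frac{w(i)}{w(\phi(i))}.$$

Every inner sum is nonnegative because $w$ is nonincreasing. If $\phi(j+1)<\phi(j)$, then $\phi([j])\ne[j]$, so the inner sum for $l=j$ is at least $\log(w(j)/w(j+1))$. This gives M3.

For the Mallows model, let $p_{ii'}$ be the probability under $w_k$ that $i$ precedes $i'$, where $i<i'$. Then $\mathrm{KL}(w_k\|\tau w_k)=\theta\sum(2p_{ii'}-1)$, summed over the pairs that $\tau$ reverses. Exchanging an inverted pair lowers the number of inversions, and lowers it by exactly one if $i'=i+1$. Hence $p_{ii'}\ge1/2$ and $2p_{j,j+1}-1=\tanh(\theta/2)$. So M3 holds with $d_{k,j}=\theta\tanh(\theta/2)$. ∎

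### A.8 Proof of Theorem 10

Consider a channel on $a$ symbols that copies its input with probability $\rho$ and is otherwise uniform. The divergence between two distinct inputs is $\rho\log(1+a\chi)$. If only $b$ inputs are allowed, the uniform law on them is optimal, and direct calculation gives the mutual information

$$\rho\,[f(a\chi)-f(a\chi/b)].\tag{8}$$

Also $yf'(y)=1-\log(1+y)/y$ increases from $0$ to $1$. In particular $f$ is increasing, so $C$ and $D$ in (i) and (ii) are attained at $k=m$ and have the stated values.

For the sorter and the Mallows model, $d_{k,j}$ does not depend on $j$. A mixed $k$-slate with $l$ runs then has $D(\mu)/D\le(k-l)/(k-1)$ and at most $l!$ patterns. Hence $\Gamma=1$ provided every such slate satisfies

$$I(\mu)\le\frac{l-1}{k-1}\,C_k.\tag{9}$$

**(i)** Let $\chi\ge4$, $t=k!\chi$, and $e_j=f(t/(j-1)!)-f(t/j!)$. By (8), $I(\mu)\le\rho\sum_{j=2}^le_j$ and $C_k=\rho\sum_{j=2}^ke_j$. The formula for $yf'(y)$ gives $f(4j)-f(4)\le e_j\le\log j$. For $j\ge3$,

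$$f(4j)-f(4)-\log\frac{j+1}2\ge\log8-\frac54\log5-\frac{3-\log13}{4j}>0.$$

By concavity, $\log\frac{j+1}2$ is at least the mean of $\log2,\dots,\log(j-1)$. So each $e_j$ is at least the mean of its predecessors. The running means are nondecreasing, which proves (9).

For small $\rho$, take the straddling slate with $k=m$ and $q=1/2$. It has $D(\mu)/D=1-1/(m-1)$. Since $f(y)=1+y/2+O(y^2)$, as $\rho\to0$ we get

$$\frac{I(\mu)}C\to\frac1{2(1-1/m!)}>\frac1{m-1}.$$

**(ii)** The straddling slate of size $m\ge3$ has $D(\mu)=(1-q)D$. As $q\to0$, its information is $q\,\mathrm{KL}(W_1\|W_0)+o(q)=qD+o(q)$. We have $D>C$, because $f(m\chi)-\log(1+m\chi)<1<f(\chi)$. Hence $I(\mu)/C+D(\mu)/D>1$ for small $q$.

For any mixed slate, let $p$ be the probability that the best item belongs to a run of length at least two. Then $D(\mu)\le pD$. On this event the best item is a fixed item, so the outcome has a fixed law. Conditioning on the indicator of the event gives $I(\mu)\le\log2+(1-p)C$. The bound on $\Gamma$ follows.

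**(iii)** The value of $D$ comes from Section A.7. Inequality (9) is immediate for $l=1$ and $l=k$. For $1<l<k$, put $b=\log((k-1)!)/(k-2)$. Then $I(\mu)/(l-1)\le\log(l!)/(l-1)\le b$, and $b\le\log\frac{k+1}2$. Therefore

$$C_k-(k-1)b=\log k-b-H(w_k)\ge\log\tfrac32-H(w_k)\ge0,$$

which proves (9). ∎

### A.9 Proof of Theorem 11

*Upper bound.* Apply Lemma 3 with $\mathcal W=\{w:w(1)\ge w(j)+\rho\text{ for all }j>1\}$ on $[m]$. By convexity, averaging the coordinates $2,\dots,m$ does not increase $\mathrm{KL}(w\|\bar w)$, and neither does mixing with the uniform law. The minimum over $\mathcal W$ is thus attained by the noisy maximum and equals $\rho[f(m\chi)-f(\chi)]$.

Apply Lemma 5(a), which uses only pairwise comparisons. Then run the procedure of Lemma 4 on lists of one item each. It orders at most $n$ pairs and makes $o(n)$ insertions in expectation. Order each pair by comparing it until one item leads by $\lceil\Lambda/\log\frac{1+\rho}{1-\rho}\rceil$ wins. By the gambler's ruin formula and Wald's identity, this has error probability at most $e^{-\Lambda}$ and expected cost at most $(1+o(1))\Lambda/D_2$.

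*Lower bound.* Start from $1\succ2\succ\dots\succ n$ and form $\lfloor n/g\rfloor$ disjoint segments of $g=\lceil\log n\rceil$ consecutive items. Independently in each segment, with probability $1/g$, exchange one uniformly chosen adjacent pair. Let $P(\pi)$ be the probability of the resulting ranking $\pi$.

In any slate, only the two items with the smallest indices can win, and the better of them wins with probability $(1+\rho)/2$. That item is the best of the whole slate, so the margin condition holds.

For a given $\pi$, call $i$ *eligible* if $i$ and $i+1$ lie in one unchanged segment. The expected number of eligible indices is $n_1=(1-o(1))n$. For eligible $i$ we have $P(\pi)\le g^2P(\pi^i)$, so every $\delta$-correct algorithm satisfies

$$\sum_\pi P(\pi)\sum_{i\text{ eligible}}P_{\pi^i}(\text{output }\pi)\le g^2\delta.$$

Each slate changes its law for at most one $i$, and the divergence is then $D_2$. If the algorithm makes $M$ comparisons, (2) and Jensen's inequality give

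$$D_2\,\mathbb EM\ge n_1\Big((1-\delta)\log\frac{n_1}{g^2\delta}-\log2\Big)=(1-o(1))\,n\Lambda.\qquad∎$$
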